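# A Second-Moment Proof of the Utility Guarantee for Copula-based Data Privatization in Vertical Federated Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** Tang, Feng, Li and Wang (2025) bound the Kullback–Leibler (KL) divergence between the Gaussian copula model fitted to a complete dataset and the model produced by their VCDS mechanism under client-wise missingness. We give a short proof that uses no concentration inequality or union bound. For the copula densities, one variance calculation and one trace identity give their rate, with the logarithm and both marginal terms removed. For the joint densities, which include the fitted marginals, the bound is false as stated: the divergence can be infinite with probability about one half. We prove it after the fitted marginals are projected onto smooth distribution functions. This second result matches the stated rate except for first-order Bernstein polynomials in growing dimension. We also sharpen their theorem on debiased randomized response.

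**Keywords:** Gaussian Copula; Kendall's Tau; Missing Values; Randomized Response; Vertical Federated Learning

## 1. INTRODUCTION

In vertical federated learning, several institutions record different variables on the same subjects and cannot pool their records. Synthetic data allow them to run many analyses after a single release. The Gaussian copula suits this task because each marginal can be fitted locally, and only a correlation matrix has to be estimated jointly.

Two lines of research are relevant. The first studies private Gaussian copulas when one curator holds all the data (Li et al., 2014; Wang et al., 2026). The second supplies mechanisms that a client can run alone. These include randomized response (Warner, 1965), its debiased form for pairwise comparisons (Xu et al., 2024), and the Bernstein mechanism for releasing functions (Aldà and Rubinstein, 2017).

Tang et al. (2025) combine these tools in the Vertical Copula-based Data Sanitization (VCDS) method, which allows whole blocks of variables to be missing completely at random (MCAR). We take its utility guarantee, their Theorem 5, as their main theorem. They describe the bound as a sum of four separate errors, and precede it with high-probability results on the perturbed ranks and the Bernstein mechanism. The arXiv text contains no proofs and refers to a supplement that we have not seen. We know of no other proof, so our claim of simplicity is relative to the route that those statements indicate.

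Our argument rests on two observations. First, debiased randomized response changes the variances of the summands of Kendall's tau but not their means or covariances. Sampling, missingness and privacy noise can therefore be handled in one calculation. Second, a perturbation of the marginals has no first-order effect on the divergence, because a correlation matrix has unit diagonal. Mean squared errors then suffice throughout.

## 2. METHODOLOGY

### 2.1 Problem Setup and Notation

There are $N\ge2$ i.i.d. subjects with variables $X_0,\dots,X_p$. The response $X_0$ is always observed. Client $k\in\{1,\dots,K\}$ holds $p_k$ of the $p$ covariates, and its block is missing for subject $i$ when $M_{ik}=1$. The $M_{ik}$ are independent Bernoulli variables with means $\rho_k<1$, independent of the data. Put $\rho_{\max}=\max_k\rho_k$ and

$$
\rho_{\rm I}=\sum_k\frac{p_k^2}{1-\rho_k}+\sum_{k\ne k'}\frac{p_kp_{k'}}{(1-\rho_k)(1-\rho_{k'})}.
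$$

Let $\rho_{\rm II}$ be the same sum with every denominator squared. Given budgets $\epsilon_1,\epsilon_2>0$ and $0<\delta\le1/e$, set

$$
\theta=\frac1{1+e^{K\epsilon_1/(p+1)}},\quad \mu=1-2\theta,\quad C(\theta)=\frac{2\theta^2-2\theta+1}{(1-2\theta)^2}=\frac{1+\mu^{-2}}2,\quad \epsilon=\frac{K\epsilon_2}{p+1}.
$$

For a positive definite correlation matrix $\Sigma$, the Gaussian *copula density* $c_\Sigma$ on $(0,1)^{p+1}$ is given by

$$
\log c_\Sigma(x)=\ell_\Sigma(z):=-\tfrac12\log\det\Sigma-\tfrac12z^\top(\Sigma^{-1}-I)z,\qquad z_j=\Phi^{-1}(x_j).
$$

The *joint density* with this copula and marginals $G_j$ is $c_\Sigma(G_0(x_0),\dots,G_p(x_p))\prod_jG_j'(x_j)$. We set a divergence equal to $+\infty$ if a matrix defining it is not positive definite.

### 2.2 Preliminary

**Privatization of the Rank.** For a pair of subjects $e=\{i<i'\}$, let $s_e^j=1$ if $X_{ij}>X_{i'j}$, and $s_e^j=-1$ otherwise. The debiased comparison is $\tilde s_e^j=\xi_e^js_e^j/\mu$, where the $\xi_e^j$ are independent random signs equal to $-1$ with probability $\theta$. For $j\ne j'$, let $S$ be the set of subjects on whom both variables are observed, and define

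$$
\hat\tau_{jj'}=\binom N2^{-1}\sum_e s_e^js_e^{j'},\qquad
\tilde\tau_{jj'}=\binom{|S|}2^{-1}\sum_{e\subseteq S}\tilde s_e^j\tilde s_e^{j'}, \tag{2.1}
$$

with $\tilde\tau_{jj'}=0$ if $|S|<2$. The matrices $\widehat\Omega$ and $\widetilde\Omega$ have unit diagonal and off-diagonal entries $\sin(\pi\hat\tau_{jj'}/2)$ and $\sin(\pi\tilde\tau_{jj'}/2)$.

Tang et al. do not display a formula for their perturbed Kendall coefficient. We read it as (2.1), for which $2C(\theta)$ is exactly the largest error in one summand. Remark 1 treats a server that sees only the summed ranks.

**Privatization of the Marginal Distribution.** Whenever marginals are involved, the variables are scaled to $[0,1]$ and have continuous distribution functions $F_j$. Let $\widehat F_j$ and $\widehat F_{j,\rm obs}$ be continuous, monotone, $[0,1]$-valued interpolants of the empirical distribution functions of all $N$ values and of the $n$ observed values. Write

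$$
b_{v,l}(x)=\binom lvx^v(1-x)^{l-v},\quad B_lH=\sum_{v=0}^lH(v/l)\,b_{v,l},\quad b^{(h)}_{v,l}=\sum_{r=1}^h\binom hr(-1)^{r-1}B_l^{r-1}b_{v,l}.
$$

The privatized marginal of order $h\ge1$ is

$$
F_j^{\rm priv}=\sum_{v=0}^ly_v\,b_{v,l}^{(h)},\qquad y_v=\widehat F_{j,\rm obs}(v/l)+\varepsilon_v .
$$

The $\varepsilon_v$ are independent Laplace variables of scale $(l+1)/(n\epsilon)$. The degree is that of Corollary 1 of Tang et al., namely $l=\lceil(n\epsilon/\log(1/\delta))^{1/(h+1)}\rceil$. If $n=0$, take $F_j^{\rm priv}(x)=x$.

### 2.3 The VCDS Method under MCAR

VCDS draws $Z\sim\mathcal N(0,\widetilde\Omega)$ and outputs $(F_j^{\rm priv})^{-1}(\Phi(Z_j))$ for each $j$. Assuming $\lambda_{\min}(\widehat\Omega)>\kappa>0$, Theorem 5 of Tang et al. asserts that the divergence between the original and privatized fitted densities is $\mathcal O_{\mathbb P}(R_N)$, where

$$
R_N=\frac{\kappa^2\rho_{\rm I}}N+\frac{\kappa^2C(\theta)^2\rho_{\rm II}}{N^2}\log\frac p\delta+\frac p{\sqrt N(1-\rho_{\max})}+\left(\frac{p^2\log(1/\delta)}{NK(1-\rho_{\max})\epsilon_2}\right)^{\frac h{h+1}}.
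$$

That statement speaks of copula densities and assumes nothing about the marginals. Its last two terms, however, suggest joint densities. We treat both readings.

The second reading requires a repair, since $F_j^{\rm priv}$ is not a distribution function. Fix $0<c_0\le1\le T$. Let $\mathcal F$ consist of all $H\in W^{2h,\infty}(0,1)$ with

$$
H(0)=0,\qquad H(1)=1,\qquad H'\ge c_0,\qquad \|H^{(r)}\|_\infty\le T\quad(1\le r\le2h).
$$

This set is nonempty and convex, and it is closed in $L^2(0,1)$ by the Arzelà–Ascoli theorem. The nearest-point projection $\Pi$ onto it is therefore 1-Lipschitz in $L^2$. Let $d$ be the joint density with matrix $\widehat\Omega$ and marginals $\Pi\widehat F_j$. Let $\tilde d$ be the one with matrix $\widetilde\Omega$ and marginals $\Pi F_j^{\rm priv}$.

Projecting a noisy release onto known constraints is a standard post-processing step (Hay et al., 2010). It leaves any estimate in $\mathcal F$ unchanged, and it cannot increase the $L^2$ error when $F_j\in\mathcal F$.

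## 3. THEORETICAL JUSTIFICATION

We state three lemmas and then the utility guarantee. All proofs are in the Appendix. The symbol $\lesssim$ hides a constant depending only on $h$, $T$ and $c_0$. Define

$$
a_N=\frac{\rho_{\rm I}}N+\frac{C(\theta)^2\rho_{\rm II}}{N^2},\qquad
u=\frac{(p+1)\log(1/\delta)}{NK(1-\rho_{\max})\epsilon_2},\qquad
b_N=\frac p{\sqrt{N(1-\rho_{\max})}}+p\,u^\alpha,
$$

where $\alpha=1$ for $h\ge2$ and $\alpha=1/2$ for $h=1$.

### 3.1 Preliminary Results

**Lemma 1.** $\ \mathbb E\|\widehat\Omega-\widetilde\Omega\|_F^2\le480\,a_N$.

The proof is Hoeffding's (1948) count of overlapping pairs, applied directly to the noisy statistic. For pairwise-complete rank correlations without privacy noise, see Wang et al. (2014).

**Lemma 2.** *Let $\Sigma,\Gamma$ be correlation matrices with all eigenvalues at least $\lambda>0$. Let $G_j,H_j$ be distribution functions with continuous positive densities on $[0,1]$. If $P$ and $Q$ are the joint densities built from $(\Sigma,\{G_j\})$ and $(\Gamma,\{H_j\})$, then*

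$$
D_{KL}(P\|Q)\le\frac{\|\Sigma-\Gamma\|_F^2}{\lambda^2}+\frac2\lambda\sum_{j=0}^pD_{KL}(G_j\|H_j).
$$

When the marginals agree, this follows from a trace identity. In general we use the known splitting of the divergence into marginal and copula parts (Han et al., 2015; Tran, 2018). The copula part still depends on the marginals, and we control it with Talagrand's (1996) one-dimensional transport argument, which we reproduce. Park and Gaynanova (2026) prove a comparable inequality for the Wasserstein distance.

**Condition (S).** Each $F_j$ lies in $C^{2h}[0,1]$, with derivatives up to order $2h$ bounded in absolute value by $T$.

This is the smoothness that Corollary 1 of Tang et al. requires, placed here on $F_j$ rather than on its estimate.

**Lemma 3.** *Under (S),* $\ \sum_{j=0}^p\mathbb E\,D_{KL}(\Pi\widehat F_j\|\Pi F_j^{\rm priv})\lesssim b_N$.

### 3.2 Utility Guarantee

**Theorem 1 (Utility of VCDS).** *Let $\kappa>0$ and $A=\{\lambda_{\min}(\widehat\Omega)>\kappa\}$.*

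*(a) With no assumption on the marginals,*

$$
\mathbb E\big[\mathbf 1_A\min\{1,D_{KL}(c_{\widehat\Omega}\|c_{\widetilde\Omega})\}\big]\le1920\,\kappa^{-2}a_N .
$$

*(b) Under (S),*

$$
\mathbb E\big[\mathbf 1_A\min\{1,D_{KL}(d\|\tilde d)\}\big]\lesssim\kappa^{-2}a_N+\kappa^{-1}b_N .
$$

*On $A$, each divergence is therefore $\mathcal O_{\mathbb P}$ of its bound whenever that bound tends to zero. The truncation at 1 can be dropped if $A$ is replaced by $A\cap\{\lambda_{\min}(\widetilde\Omega)\ge\kappa/2\}$.*

To compare Theorem 1 with the original statement, fix $\kappa$ and suppose $R_N\to0$. Some restriction of this kind is needed, since otherwise $\widetilde\Omega$ may be indefinite and define no density. The original constant must also be understood to depend on $\kappa$, because letting $\kappa\downarrow0$ would remove $\epsilon_1$ from $R_N$ altogether. Theorem 1 makes this dependence explicit.

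Since $a_N=O(R_N)$, part (a) proves the original theorem for copula densities, without the logarithm and the last two terms. For joint densities and $h\ge2$, we have $pu\le(pu)^{h/(h+1)}$ once $pu\le1$. Hence $b_N=O(R_N)$, and part (b) gives the stated rate even when $p$ grows. The same holds for $h=1$ with $p$ bounded. For $h=1$ and $p\to\infty$, part (b) falls short: its last term exceeds that of $R_N$ by a factor of order $\sqrt p$.

The next result shows that the joint reading fails without a repair.

**Proposition 1.** *Let the variables be independent, uniform on $[0,1]$ and fully observed, with $p,K,h,\epsilon_1,\epsilon_2,\delta$ fixed. Let $P$ be the law with matrix $\widehat\Omega$ and marginals $\widehat F_j$. Let $Q$ be the law of an unprojected VCDS output, given the fitted parameters. With probability at least $1/2-o(1)$, we have $\lambda_{\min}(\widehat\Omega)>1/2$ and $D_{KL}(P\|Q)=\infty$.*

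We also recover Theorem 1 of Tang et al., with explicit constants and no $\log p$ factor. It is not needed for the utility guarantee.

**Theorem 2.** *Fix any fully observed dataset. Let $\Omega^{\rm RR}$ be the analogue of $\widetilde\Omega$ without debiasing, and put $\gamma=(1+\sqrt{2\log(1/\delta)})/N$. With probability at least $1-\delta$,*

$$
\|\widehat\Omega-\widetilde\Omega\|_F\le2\pi C(\theta)(p+1)\gamma,\qquad
\frac{\|\widehat\Omega-\Omega^{\rm RR}\|_F}{\|\widehat\Omega\|_F}\le2\pi\theta+\pi\sqrt{p+1}\,\gamma .
$$

**Remark 1.** Suppose that the data have no ties and the server computes Kendall's tau from the summed debiased ranks. Then Theorem 1 holds with $a_N$ replaced by a constant multiple of $(\rho_{\rm I}+C(\theta)\rho_{\rm II})/N$. This has the same order as $a_N$ when $\theta$ and the missing rates are fixed.

**Remark 2.** We make no privacy claim. Moving one subject from the lowest to the highest value of a fully observed variable reverses $N-1$ comparisons. The probability that this subject loses all its perturbed comparisons then changes from $(1-\theta)^{N-1}$ to $\theta^{N-1}$. With this choice of $\theta$, the transmitted ranks protect a single comparison at the nominal budget, but not a subject's record.

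## 4. CONCLUSION

The utility of the VCDS copula follows from the variance of a noisy Kendall coefficient and a Gaussian trace identity. The guarantee extends to joint densities once the marginals are projected onto smooth distribution functions, and it fails for the unmodified marginals. We have not addressed the results of Tang et al. on data missing at random or on generalized linear models.

## APPENDIX: PROOFS

Theorem 1(a) uses only A.1, Step 1 of A.2, and A.4.

### A.1 Proof of Lemma 1

Fix $j\ne j'$ and condition on the missingness pattern $M$. Put $n=|S|$, $w_e=s_e^js_e^{j'}$, $\tilde w_e=\tilde s_e^j\tilde s_e^{j'}$ and $\tau=\mathbb Ew_e$.

The signs $\xi$ are independent with mean $\mu$. Hence $\mathbb E\tilde w_e=\tau$ and $\operatorname{Var}\tilde w_e\le\mu^{-4}$. For $e\neq f$ we have $\operatorname{Cov}(\tilde w_e,\tilde w_f)=\operatorname{Cov}(w_e,w_f)$, which is at most 1 and vanishes if $e$ and $f$ are disjoint. Each pair in $S$ meets $2(n-2)$ others, so for $n\ge2$,

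$$
\mathbb E[(\tilde\tau_{jj'}-\tau)^2\mid M]\le\frac{2(n-2)+\mu^{-4}}{\binom n2}\le\frac4{n+1}+\frac{12\mu^{-4}}{(n+1)(n+2)}. \tag{A.1}
$$

The final bound also holds for $n<2$, where the error is at most 1. The first inequality with $n=N$ and $\mu=1$ gives $\mathbb E(\hat\tau_{jj'}-\tau)^2\le4/N$.

Now $n\sim\operatorname{Bin}(N,q)$, where $q=q_{jj'}$ is the probability that both variables are observed. For $r=1,2$,

$$
\mathbb E\frac1{(n+1)\cdots(n+r)}=\frac{\sum_{m=0}^N\binom{N+r}{m+r}q^{m+r}(1-q)^{N-m}}{(N+1)\cdots(N+r)\,q^r}\le\frac1{(Nq)^r}. \tag{A.2}
$$

Since $\mu^{-2}\le2C(\theta)$, it follows that

$$
\mathbb E(\tilde\tau_{jj'}-\hat\tau_{jj'})^2\le\frac{16}{Nq}+\frac{96\,C(\theta)^2}{(Nq)^2}.
$$

Counting the pairs that involve the response, we get $\sum_{j\ne j'}q_{jj'}^{-1}=\rho_{\rm I}+\sum_kp_k/(1-\rho_k)\le2\rho_{\rm I}$. Likewise $\sum_{j\ne j'}q_{jj'}^{-2}\le2\rho_{\rm II}$. The lemma follows because $t\mapsto\sin(\pi t/2)$ has squared Lipschitz constant $\pi^2/4<5/2$. ∎

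### A.2 Proof of Lemma 2

Put $\Delta=\Sigma-\Gamma$ and $V=\sum_jD_{KL}(G_j\|H_j)$.

*Step 1: the copulas.* The map $x\mapsto(\Phi^{-1}(x_j))_j$ turns $c_\Sigma$ and $c_\Gamma$ into centered normal laws. Adding the reverse divergence cancels the log-determinants, so

$$
D_{KL}(c_\Sigma\|c_\Gamma)\le\tfrac12\operatorname{tr}(\Gamma^{-1}\Sigma+\Sigma^{-1}\Gamma-2I)=\tfrac12\|\Gamma^{-1/2}\Delta\Sigma^{-1/2}\|_F^2\le\frac{\|\Delta\|_F^2}{2\lambda^2}. \tag{A.3}
$$

*Step 2: Talagrand's argument.* Let $U\sim P$, and set

$$
Z_j=\Phi^{-1}(G_j(U_j)),\qquad W_j=\Phi^{-1}(H_j(U_j)),\qquad Y=W-Z.
$$

Then $Z\sim\mathcal N(0,\Sigma)$, and $W_j=t_j(Z_j)$ for an increasing $C^1$ function $t_j$. Since $G_j'/H_j'$ is bounded, $\mathbb EW_j^2<\infty$. The chain rule and $\log x\le x-1$ give

$$
\log\frac{G_j'(U_j)}{H_j'(U_j)}=\frac{W_j^2-Z_j^2}2-\log t_j'(Z_j)\ge\frac{Y_j^2}2+Z_jY_j-\big(t_j'(Z_j)-1\big).
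$$

Gaussian integration by parts, valid by Tonelli's theorem since $t_j'>0$, gives $\mathbb EZ_jY_j=\mathbb Et_j'(Z_j)-1$. Taking expectations and summing over $j$ yields $\mathbb E\|Y\|^2\le2V$.

*Step 3: the cross term.* The formula for the joint density gives

$$
\begin{aligned}
D_{KL}(P\|Q)&=V+\mathbb E[\ell_\Sigma(Z)-\ell_\Gamma(Z+Y)]\\
&=V+D_{KL}(c_\Sigma\|c_\Gamma)+\mathbb E\,Y^\top(\Gamma^{-1}-I)Z+\tfrac12\mathbb E\,Y^\top(\Gamma^{-1}-I)Y .
\end{aligned} \tag{A.4}
$$

The variable $Y_j$ is a function of $Z_j$, and $\mathbb E[Z_{j'}\mid Z_j]=\Sigma_{j'j}Z_j$. Since $\Sigma_{jj}=1$, we also have $((\Gamma^{-1}-I)\Sigma)_{jj}=(\Gamma^{-1}\Delta)_{jj}$. Using $(\mathbb EZ_jY_j)^2\le\mathbb EY_j^2$, we obtain

$$
\mathbb E\,Y^\top(\Gamma^{-1}-I)Z=\sum_j(\Gamma^{-1}\Delta)_{jj}\,\mathbb EZ_jY_j\le\frac{\|\Delta\|_F^2}{2\lambda^2}+\frac12\mathbb E\|Y\|^2 .
$$

The last term of (A.4) is at most $\frac12(\lambda^{-1}-1)\mathbb E\|Y\|^2$. With Steps 1 and 2, this gives $D_{KL}(P\|Q)\le\lambda^{-2}\|\Delta\|_F^2+(1+\lambda^{-1})V$. Finally, $\lambda\le1$ because $\Sigma$ has unit diagonal. ∎

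### A.3 Proof of Lemma 3

We use two classical deterministic facts. Here $\|\cdot\|_2$ is the norm of $L^2(0,1)$, and $C_h$ depends only on $h$.

* If $F\in C^{2h}[0,1]$ has derivatives of orders $0,\dots,2h$ bounded in absolute value by $T$, then $\|\sum_vF(v/l)b_{v,l}^{(h)}-F\|_\infty\le C_hT\,l^{-h}$ (Micchelli, 1973; see also Aldà and Rubinstein, 2017).
* If $g\in W^{2h,2}(0,1)$, then $\|g'\|_2^2\le C_h\|g\|_2^{2-1/h}\|g\|_{W^{2h,2}}^{1/h}$ (Adams and Fournier, 2003, Theorem 5.2).

For $G,H\in\mathcal F$, the inequality $\log x\le x-1$ and the second fact give

$$
D_{KL}(G\|H)\le\int_0^1\frac{(G'-H')^2}{H'}\lesssim\|G-H\|_2^{2-1/h}. \tag{A.5}
$$

Fix $j$ and condition on $M$. Let $n$ be the number of observed values, and first suppose that $n\ge1$ and $\omega:=\log(1/\delta)/(n\epsilon)\le1$. The choice of $l$ gives $l^{-h}\le\omega^{h/(h+1)}$ and $(l+1)/(n\epsilon)\le3\omega^{h/(h+1)}$.

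The interpolant $\widehat F_{j,\rm obs}$ is within $1/n$ of the empirical distribution function, so its root mean squared error at any point is at most $2/\sqrt n$. The same bound holds for $\widehat F_j$. Thus each $y_v-F_j(v/l)$ has root mean square $\lesssim\eta:=n^{-1/2}+\omega^{h/(h+1)}$.

Since $B_l$ is positive and fixes constants, $\sum_v|b^{(h)}_{v,l}|\le2^h$. Minkowski's inequality and the first fact show that $F_j^{\rm priv}(x)-\widehat F_j(x)$ has root mean square $\lesssim\eta$ at every $x$. Integrating over $x$ and using that $\Pi$ is 1-Lipschitz, we get $\mathbb E[\|\Pi\widehat F_j-\Pi F_j^{\rm priv}\|_2^2\mid M]\lesssim\eta^2$. By (A.5), Jensen's inequality and $(2h-1)/(h+1)\ge\alpha$,

$$
\mathbb E[D_{KL}(\Pi\widehat F_j\|\Pi F_j^{\rm priv})\mid M]\lesssim\eta^{2-1/h}\lesssim\frac1{\sqrt{n+1}}+\left(\frac{\log(1/\delta)}{(n+1)\epsilon}\right)^\alpha .
$$

The final bound also holds if $n=0$ or $\omega>1$, since the divergence never exceeds $\log(T/c_0)$. Average over $M$ using Jensen's inequality and (A.2) with $r=1$ and $q\ge1-\rho_{\max}$. Summing over $j$ completes the proof. ∎

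### A.4 Proof of Theorem 1

Let $D$ be the divergence in question and $\Delta=\widehat\Omega-\widetilde\Omega$. Let $V$ be the sum of the marginal divergences, so $V=0$ in part (a). On $A$, if $\lambda_{\min}(\widetilde\Omega)\ge\kappa/2$, Lemma 2 gives

$$
D\le4\kappa^{-2}\|\Delta\|_F^2+4\kappa^{-1}V .
$$

If instead $\lambda_{\min}(\widetilde\Omega)<\kappa/2$, then $\|\Delta\|_F>\kappa/2$ and the right side exceeds 1. So the right side bounds $\min\{1,D\}$ on all of $A$. Taking expectations and applying Lemmas 1 and 3 proves (a), (b) and the untruncated version.

If $r_N$ denotes the resulting bound, Markov's inequality gives $\mathbb P(A\cap\{D>tr_N\})\le1/t$ whenever $tr_N<1$. This is the $\mathcal O_{\mathbb P}$ assertion. ∎

### A.5 Proof of Proposition 1

By (A.1), both $\widehat\Omega$ and $\widetilde\Omega$ tend to $I$ in probability. Consider $F^{\rm priv}=F_0^{\rm priv}$, whose degree is $l\asymp N^{1/(h+1)}$. Since $B_l$ preserves endpoint values, $F^{\rm priv}(1)=y_l=1+\varepsilon_l$.

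We have $(\sum_vy_vb_{v,l})'=l\sum_{v<l}(y_{v+1}-y_v)b_{v,l-1}$. The same identity shows that $B_l$ does not increase Lipschitz constants. Therefore

$$
\|(F^{\rm priv})'\|_\infty\le2^hl\max_v|y_{v+1}-y_v|=o_{\mathbb P}(l),
$$

by the Glivenko–Cantelli theorem and $\max_v|\varepsilon_v|=\mathcal O_{\mathbb P}(l\log l/N)$.

The second largest observation $\zeta$ satisfies $1-\zeta=\mathcal O_{\mathbb P}(1/N)$. Hence $\min_{[\zeta,1]}F^{\rm priv}\ge1+\varepsilon_l-o_{\mathbb P}(l/N)$. The variable $\varepsilon_l$ is Laplace with scale of order $l/N$, so this minimum exceeds 1 with probability at least $1/2-o(1)$.

On that event no synthetic value falls in $(\zeta,1]$, whether the inverse at $t\in(0,1)$ is taken to be a root of $F^{\rm priv}=t$ or $\inf\{x:F^{\rm priv}(x)\ge t\}$. But $\widehat F_0$ gives this interval mass $1/N$, so the divergence is infinite. ∎

### A.6 Proof of Theorem 2

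Regard $\hat\tau$ and $\tilde\tau$ as matrices with zero diagonal. Put $m=\binom N2\ge N^2/4$ and $f=\|\tilde\tau-\hat\tau\|_F$. Given the data, each entry of $\tilde\tau-\hat\tau$ has mean zero and variance at most $\mu^{-4}/m$. Thus $\mathbb Ef\le(p+1)\mu^{-2}m^{-1/2}$.

Changing the signs attached to one pair $e$ changes $f$ by at most $\beta=2(p+1)\mu^{-2}/m$. For a function of $m$ independent inputs with this property, McDiarmid's (1989) inequality gives $f\le\mathbb Ef+\beta\sqrt{m\log(1/\delta)/2}$ with probability at least $1-\delta$. On that event $f\le2(p+1)\mu^{-2}\gamma$. The first bound follows from the Lipschitz property of the sine and $\mu^{-2}\le2C(\theta)$.

Without debiasing, the Kendall matrix is $\mu^2\tilde\tau$, and

$$
\|\mu^2\tilde\tau-\hat\tau\|_F\le(1-\mu^2)\|\hat\tau\|_F+\mu^2f\le4\theta\|\widehat\Omega\|_F+2(p+1)\gamma,
$$

because $|t|\le|\sin(\pi t/2)|$ on $[-1,1]$. Multiply by $\pi/2$ and divide by $\|\widehat\Omega\|_F\ge\sqrt{p+1}$. ∎

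### A.7 Proof of Remark 1

For one variable, let $\nu_i$ be the error in the debiased rank of subject $i$. It is a sum of fewer than $N$ independent centered terms, each of variance $\theta(1-\theta)/\mu^2\le C(\theta)$. Thus $\mathbb E[\nu_i^2\mid M]\le NC(\theta)$.

A pair can be reversed or tied only if its true ranks differ by at most $2\max(|\nu_i|,|\nu_{i'}|)$. So at most $4\sum_{i\in S}|\nu_i|$ pairs in $S$ are affected for each of the two variables. For $n=|S|\ge2$, Minkowski's inequality shows that the resulting change in Kendall's tau has conditional mean square $O(NC(\theta)/n^2)$. Add this to (A.1) with $\mu=1$, apply (A.2), and continue as in A.1 and A.4. ∎
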